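# CAUSAL EFFICACY AND THE CURSE OF DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stinchcombe measures the causal efficacy of $d$ regressors by the largest variation of the regression function along a coordinatewise monotonic path. This paper finds the rate of estimation that a bound on this variation delivers, for bounded targets, iid data and sub-Gaussian errors. If the regressors form independent blocks of fixed sizes $d_1,\dots,d_r$, with unrestricted dependence inside each block, the minimax root mean squared error has exact order $n^{-1/(2+D)}$, where $D=\sum_a 2^{d_a-1}$. Independent regressors therefore give Stone's Lipschitz rate, although the targets may be discontinuous, while unrestricted dependence replaces $d$ by $2^{d-1}$. One estimator attains all of these rates without knowing the design or the blocks. Partial independence is not enough. Pairwise independent regressors can force an effective dimension of at least $2^d/d$, and for $d\ge3$ Stone's rate can fail even when every $d-1$ of the regressors are independent.

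## 1. INTRODUCTION

The problem is to estimate $f(x)=E(Y\mid X=x)$, $x\in\mathbb R^d$, from $n$ iid observations. Error is measured in $L^2(\mu)$, where the *design* $\mu$ is the law of $X$. For Lipschitz targets and regular designs on a cube, the optimal rate is $n^{-1/(2+d)}$ (Stone 1982).

In *Causal Efficacy and the Curse of Dimensionality*, Stinchcombe argues that the difficulty of a regression is better described by how far the regressors can move $f$ than by the smoothness of $f$ (see also Stinchcombe and Drukker 2013). His measure is the monotonic total variation, $MTV(f)$. This is the largest variation of $f$ along a path on which each regressor moves in one direction, with different regressors allowed to move in different directions. He does not calculate the rate that a bound on $MTV(f)$ guarantees.

Increasing changes of scale in the individual regressors leave $MTV$ unchanged. For continuous marginals, that rate can therefore depend on the design only through the dependence among the regressors. How does it depend on it?

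> Suppose that $|f|$ and $MTV(f)$ are bounded and the errors are sub-Gaussian. Over the designs with independent blocks of sizes $d_1,\dots,d_r$, the minimax rate is $n^{-1/(2+D)}$, with no logarithmic factor, where
> $$D=2^{d_1-1}+\cdots+2^{d_r-1}.\tag{1.1}$$

With one block, an efficacy bound gives a polynomial rate under no assumption at all on the design, but the data requirement is doubly exponential in $d$. Stinchcombe illustrates the usual curse with seven regressors and accuracy $0.1$, which, ignoring constants, calls for $10^9$ observations. Under an efficacy bound, the same arithmetic gives $10^9$ for independent regressors and $10^{66}$ for arbitrary ones.

Section 2 reviews what earlier results give and isolates the two facts behind (1.1). Section 3 proves the result. Section 4 treats particular designs, including partially independent ones. Sections 5 and 6 discuss the scope of the results.

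## 2. WHAT AN EFFICACY BOUND RESTRICTS

### 2.a. Chains

A *chain* is a finite sequence in $\mathbb R^d$ that is weakly monotonic in each coordinate. Since a chain can be joined up into a monotonic path,
$$MTV(f)=\sup\Big\{\sum_t|f(z_t)-f(z_{t-1})|:(z_t)\text{ is a chain}\Big\}.$$
Let $\Sigma_d=\{\sigma\in\{-1,+1\}^d:\sigma_1=+1\}$, a set with $2^{d-1}$ members. Write $x\le_\sigma y$ if $\sigma_ix_i\le\sigma_iy_i$ for all $i$. Every chain, or its reversal, is $\le_\sigma$-increasing for some $\sigma\in\Sigma_d$. Any two points form a chain. The closed box with opposite corners $x$ and $y$ is $[x,y]$.

**Definition 1.** $\mathcal F_d$ is the set of Borel functions $f:\mathbb R^d\to[-1,1]$ with $MTV(f)\le1$.

This set lies between the balls of radius 1 and 2 for Stinchcombe's norm $|f(0)|+MTV(f)$. It is preserved by composition with non-decreasing functions of the individual coordinates. Fixing all but $d'$ coordinates, or integrating them against a fixed probability, gives a member of $\mathcal F_{d'}$.

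Write $\operatorname{osc}(f,C)=\sup_Cf-\inf_Cf$. For $f\in\mathcal F_d$ and any chain $p_0,\dots,p_k$,
$$\sum_{i=1}^k\operatorname{osc}(f,[p_{i-1},p_i])\le1.\tag{2.1}$$
To see this, take $x_i,y_i\in[p_{i-1},p_i]$. Both $p_0,x_1,p_1,\dots,x_k,p_k$ and $p_0,y_1,p_1,\dots,y_k,p_k$ are chains. By the triangle inequality, the two variations add to at least $2\sum_i|f(x_i)-f(y_i)|$.

### 2.b. The Lipschitz and Monotone Benchmarks

A chain in $[0,1]^d$ has Euclidean length at most $d$. On the cube, $\mathcal F_d$ therefore contains a Lipschitz ball, and Stone's lower bound applies. It also contains discontinuous functions, such as half the indicator of any box, so his upper bound does not apply.

The closest earlier upper bounds use only paths that increase in every coordinate. Bounded variation along these is Arzelà's condition (see Clarkson and Adams 1933), and it makes $f$ a difference of bounded monotone functions. For $d\ge3$, bounded monotone functions have $L^2$ metric entropy of order $\epsilon^{-2(d-1)}$ under Lebesgue measure (Gao and Wellner 2007). The corresponding rate on regular designs is $n^{-1/(2d)}$ (Han, Wang, Chatterjee and Samworth 2019; Deng and Zhang 2020).

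For arbitrary designs and $d\ge2$, this route gives no rate at all, because monotonicity places no restriction on a function on the hyperplane $\sum_ix_i=0$. The results below improve on both conclusions by using the other directions.

### 2.c. Large Sets With Short Chains

An efficacy bound is weak on a set that contains no long chain. De Bruijn's extension of the Erdős–Szekeres theorem (see Kruskal 1953) shows that a set can have $k^{2^{d-1}}$ points and no chain of more than $k$ distinct points. We need his lexicographic construction in a flexible form. Products of vectors are coordinatewise.

**Lemma 1.** *Fix $k\ge1$ and $\tau_1,\dots,\tau_J\in\Sigma_d$. Let $S$ consist of the points $\sum_{j=1}^Jk^{J-j}\tau_jc_j$, where the digit $c_j$ ranges over a set $\Gamma_j\subset\{0,\dots,k-1\}^d$ that may depend on $c_1,\dots,c_{j-1}$. Distinct digit strings give distinct points. If every $\le_{\sigma\tau_j}$-chain in every possible $\Gamma_j$ has at most $L_j(\sigma)$ distinct points, then every $\le_\sigma$-chain in $S$ has at most $\prod_jL_j(\sigma)$.*

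*Proof:* In each coordinate, the sum of the terms after the $j$th lies in a fixed interval of length $k^{J-j}-1$. A change in the $j$th digit therefore outweighs all later changes. This gives distinctness. It also shows that if $z\le_\sigma z'$ share their first $j-1$ digits, then $c_j\le_{\sigma\tau_j}c'_j$. So along a $\le_\sigma$-chain, each initial string of $j-1$ digits has at most $L_j(\sigma)$ continuations by one digit. ∎

**Example 1.** Let the $\tau_j$ enumerate $\Sigma_d$, and let each $\Gamma_j$ be the $k$ constant vectors. Then $L_j(\sigma)=k$ if $\tau_j=\sigma$, and $L_j(\sigma)=1$ otherwise. The resulting set $S(d,k)\subset\mathbb Z^d$ has $k^{2^{d-1}}$ points and no chain of more than $k$ distinct points.

### 2.d. Interactions Are Square Summable

On a product set, an efficacy bound is strong. For an array $(a_{ij})$, $0\le i\le m$, $0\le j\le l$, write
$$\Delta_{ij}=a_{ij}-a_{i-1,j}-a_{i,j-1}+a_{i-1,j-1}.$$

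**Lemma 2.** *If the array has variation at most 1 along every lattice path that is monotonic in each index, then $\sum_{i,j\ge1}\Delta_{ij}^2\le2$.*

The proof uses longest-path labels, as in Seidenberg's (1959) proof of the Erdős–Szekeres theorem. The statement is a relative of the weighted Erdős–Szekeres inequality (Tidor, Wang and Yang 2016, Theorem 3.2), which puts weights on points rather than on increments.

*Proof:* Let $u_{ij}$ be the largest variation along a path from $(0,0)$ to $(i,j)$ with steps right and up. Let $v_{ij}$ be the largest variation along a path from $(0,l)$ to $(i,j)$ with steps right and down. Both lie in $[0,1]$. Along a rightward edge, $u$ and $v$ each rise by at least the absolute change in $a$. Along an upward edge, $u$ rises and $v$ falls by at least that amount.

On a unit square, let $\partial_1u$ be the average of the two rightward increments of $u$, and $\partial_2u$ the average of the two upward increments. Define $\partial_1v$ and $\partial_2v$ likewise. Each of $\partial_1u,\partial_2u,\partial_1v,-\partial_2v$ is at least $|\Delta|/2$.

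To an oriented edge from $p$ to $q$, assign
$$\omega(p,q)=\tfrac12(v_p+v_q)(u_q-u_p).$$
Expanding shows that the counterclockwise sum of $\omega$ around a unit square is
$$\partial_1v\,\partial_2u-\partial_2v\,\partial_1u\ \ge\ \Delta^2/2.$$
Add over all the squares. Interior edges cancel. The bottom and right sides of the array contribute at most $u_{ml}\le1$, because $u$ rises along them and $v\le1$. The top and left sides contribute at most 0, because $u$ falls along them and $v\ge0$. ∎

**Example 2.** The constant 2 is sharp. For even $m$, let $a_{ij}=1$ when $i+j$ is even and $|i|+|j|\le m$, and let $a_{ij}=0$ otherwise. A monotonic lattice path meets at most $m+1$ ones, so its variation is at most $2m+2$. On the other hand, $\sum\Delta_{ij}^2=8m^2+O(m)$.

## 3. DEPENDENCE AND RATES

### 3.a. Targets and Designs

The data are iid copies of $(Y,X)$, with
$$Y=f(X)+\xi,\qquad f\in\mathcal F_d,\qquad E(e^{\lambda\xi}\mid X)\le e^{\lambda^2/2}\ \text{ for all }\lambda\in\mathbb R.\tag{3.1}$$
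The *risk* of an estimator is $(E\|\hat f_n-f\|^2_{L^2(\mu)})^{1/2}$. For a class of designs $\mathcal M$, let $R_n(\mathcal M)$ be the infimum over estimators of the largest risk under (3.1) with $\mu\in\mathcal M$.

Let $\pi$ be a partition of the regressors into $r$ blocks of sizes $d_1,\dots,d_r$. Put $D_a=2^{d_a-1}$ and $D=D(\pi)=\sum_aD_a$, so that $r\le d\le D$. Write $x^a$ for block $a$ of $x$, and $\mu_a$ for the law of $X^a$.

**Definition 2.** For $K\ge1$, $\mathcal M(\pi,K)$ is the set of designs with $\mu\le K\,\mu_1\otimes\cdots\otimes\mu_r$.

When $K=1$, the blocks are independent. When $r=1$, the class contains every probability on $\mathbb R^d$.

Let $H(\epsilon,\mu)$ be the logarithm of the least number of closed $L^2(\mu)$ balls of radius $\epsilon$ that cover $\mathcal F_d$. It is 0 for $\epsilon\ge1$. A *copula* is a probability on $[0,1]^d$ with uniform marginals.

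### 3.b. Geometry

Lemmas 3–5 concern one block. In them, $\mu$ is any copula on $[0,1]^d$ and $D=2^{d-1}$.

**Definition 3.** A *$k$-ladder* consists of a chain $p_0,\dots,p_k$ and disjoint Borel sets $C_i\subset[p_{i-1},p_i]$, $1\le i\le k$, of equal positive mass. The $C_i$ are its *rungs*.

The next lemma is a version for measures of the positive fraction Erdős–Szekeres theorem of Suk and Zeng (2021, Theorem 2.3). The proof follows theirs.

**Lemma 3.** *Every Borel set $B$ contains disjoint $k$-ladders, with at most $16(8k)^D$ rungs in all, that leave at most $\mu(B)/16$ of its mass uncovered.*

*Proof:* We first show that if $0<s\le(8k)^{-D}\mu(G)$, then $G$ contains a $k$-ladder with rungs of mass $s$.

Call a pair $(x,y)$ *heavy* if $\mu(G\cap[x,y])>s$. Because the marginals are uniform, heavy pairs differ in every coordinate and form an open set. Let $\ell_\sigma(x)$ be the largest $j$ for which there are $p_0\le_\sigma\dots\le_\sigma p_j=x$ with all consecutive pairs heavy. This function is lower semicontinuous, hence Borel. If some $\ell_\sigma(x)\ge k$, we have the ladder, since the boxes overlap in null sets and $\mu$ has no atoms.

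Otherwise $(\ell_\sigma)_{\sigma\in\Sigma_d}$ takes at most $k^D$ values. It is then constant on a Borel set $A\subset G$ with $\mu(A)\ge k^{-D}\mu(G)$. No pair in $A$ is heavy, because a heavy pair $x\le_\sigma y$ has $\ell_\sigma(y)>\ell_\sigma(x)$.

Among any $M=2^D+1$ distinct points, some three form a chain. To see this, label each point by the set of $\sigma$ for which it has a strict $\le_\sigma$-predecessor among the points. If there is no chain of three and $z<_\sigma z'$, then $\sigma$ is in the label of $z'$ but not in that of $z$. All $M$ labels would then differ, which is impossible.

For iid draws $Z_i$ from $\mu(\cdot\mid A)$, it follows that
$$3\tbinom M3\Pr(Z_2\in[Z_1,Z_3])\ge1.$$
Since $3\binom M3<8^D$, some $x,y\in A$ have $\mu(A\cap[x,y])>8^{-D}\mu(A)\ge s$. This is a heavy pair in $A$, a contradiction.

If $\mu(B)=0$, the lemma is trivial. Otherwise, take $s=(8k)^{-D}\mu(B)/16$ and remove ladders from $B$ as long as the remainder has mass at least $\mu(B)/16$. At most $\mu(B)/s$ rungs are removed. ∎

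Fix one such family of ladders for each $B$ and $k$. For $k=2^J$, put $k_j=2^{J-j}$. We will twice use
$$1+\sum_{j=0}^J16(8k_j)^D\le32(8k)^D.\tag{3.2}$$
The next proof revisits cells of large oscillation with growing tolerances, as Gao and Wellner (2007) do with cubes.

**Lemma 4.** *For all $\epsilon>0$, $H(\epsilon,\mu)\le200(384/\epsilon)^D$.*

*Proof:* Fix $k=2^J$, $N=32(8k)^D$ and $f\in\mathcal F_d$. Start with $B_0=[0,1]^d$. At stage $j=0,\dots,J$, take the $k_j$-ladders of $B_j$. Call a rung *good* if the oscillation of $f$ on it is at most $16/k_j$. Let $B_{j+1}$ be $B_j$ minus the good rungs.

By (2.1), at most one sixteenth of the rungs of any ladder fail to be good. Hence $\mu(B_{j+1})\le\mu(B_j)/8$. By (3.2), the good rungs and $B_{J+1}$ form a partition with at most $N$ cells. Replacing $f$ by its midrange on each cell gives a squared error of at most
$$\sum_{j=0}^J8^{-j}(8/k_j)^2+8^{-J-1}\le(12/k)^2.$$
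The partition is determined by the successive answers to at most $N$ questions of the form "is this rung good?" So, with $\delta=12/k$, all of $\mathcal F_d$ is within $\delta$ of a union of at most $2^N$ linear spaces, each of dimension at most $N$.

Take a cover of $\mathcal F_d$ by balls of radius $4\delta$, and enlarge the radii to $5\delta$. By the usual volume bound, the intersection of an enlarged ball with one of the linear spaces is covered by $11^N$ balls of radius $\delta$. Therefore
$$H(24/k,\mu)\le H(48/k,\mu)+N\log22\le H(48/k,\mu)+100(8k)^D.$$
Summing over powers of two gives $H(24/k,\mu)\le200(8k)^D$. For $\epsilon<1$, choose $k$ with $24/\epsilon\le k<48/\epsilon$. ∎

The partitions in Lemma 4 depend on the target. To combine blocks, we need one that does not. For a Borel function $w\ge0$ on $\mathbb R^d\times\mathbb R^d$, let $V(w)$ be the supremum of $\sum_tw(z_{t-1},z_t)$ over chains.

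**Lemma 5.** *For $k=2^J$, there are a partition of $[0,1]^d$ into at most $32(8k)^D$ Borel cells, and a map $T$ into $\mathbb R^d$ that is constant on each cell, such that for every such $w$,*
$$\int w(x,Tx)\,d\mu(x)\le\frac{8}{7k}V(w).$$

*Proof:* Start with $B_0=[0,1]^d$. At stage $j=0,\dots,J$, take the $k_j$-ladders of $B_j$, and now let $B_{j+1}$ be the part they leave uncovered. Then $\mu(B_j)\le16^{-j}$. The cells are all the rungs, together with $B_{J+1}$, and (3.2) bounds their number. Put $T=p_i$ on a rung $C_i$, and $T=0$ on $B_{J+1}$.

In a $k_j$-ladder, any choice of points $x_i\in C_i$ gives a chain $p_0,x_1,p_1,\dots$, so $\sum_iw(x_i,p_i)\le V(w)$. Average each $x_i$ over its rung. Since the rungs have equal mass, the ladder contributes at most its total mass times $V(w)/k_j$ to the integral. Stage $j$ thus contributes at most $8^{-j}V(w)/k$.

The last cell contributes at most $16^{-J-1}V(w)\le8^{-J-1}V(w)/k$, because pairs are chains. Summing the geometric series finishes the proof. ∎

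Now let $\mu=\mu_1\otimes\cdots\otimes\mu_r$ be a product of copulas. Apply Lemma 5 in each block with the same $k$, obtaining maps $T_a$, and discard null cells. Let $P_a$ average a function over the cell containing $x^a$, with the other blocks held fixed. The $P_a$ are commuting orthogonal projections in $L^2(\mu)$. As in Hoeffding's decomposition, the projections
$$\Pi_A=\prod_{a\in A}(I-P_a)\prod_{a\notin A}P_a,\qquad A\subset\{1,\dots,r\},$$
are mutually orthogonal and sum to the identity. Put $\Lambda=\sum_{|A|\le1}\Pi_A$. On each product of cells, $\Lambda f$ is additive across the blocks.

**Lemma 6.** *For every $f\in\mathcal F_d$, $\|f-\Lambda f\|_{L^2(\mu)}\le2r/k$.*

*Proof:* By orthogonality,
$$\|f-\Lambda f\|^2=\sum_{|A|\ge2}\|\Pi_Af\|^2\le\sum_{a<b}\|(I-P_a)(I-P_b)f\|^2.\tag{3.3}$$
Fix $a<b$. Write $x$ for block $a$, $y$ for block $b$ and $z$ for the rest, and set
$$\Delta_z(x,x';y,y')=f(x,y,z)-f(x',y,z)-f(x,y',z)+f(x',y',z).$$
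The projection $(I-P_a)(I-P_b)$ annihilates the last three terms of $\Delta_z(x,T_ax;y,T_by)$. So the $(a,b)$ term in (3.3) is at most $\int\Delta_z(x,T_ax;y,T_by)^2\,d\mu$.

Fix $z$. If $(x_s)$ and $(y_t)$ are chains, every monotonic lattice path in $(s,t)$ traces a chain in $\mathbb R^d$. Lemma 2 gives
$$\sum_{s,t}\Delta_z(x_{s-1},x_s;y_{t-1},y_t)^2\le2.$$
Apply Lemma 5 in block $b$ to $w(y,y')=\sum_s\Delta_z(x_{s-1},x_s;y,y')^2$. For every chain $(x_s)$, this gives
$$\sum_s\int\Delta_z(x_{s-1},x_s;y,T_by)^2\,d\mu_b(y)\le2\cdot\frac8{7k}.$$
Next apply Lemma 5 in block $a$ to $w(x,x')=\int\Delta_z(x,x';y,T_by)^2\,d\mu_b(y)$. This gives
$$\iint\Delta_z(x,T_ax;y,T_by)^2\,d\mu_b\,d\mu_a\le2\Big(\frac8{7k}\Big)^2.$$
Integrate over $z$ and sum over the $\binom r2$ pairs. ∎

**Theorem 1.** *There is an absolute constant $C_0$ such that, whenever the blocks of $\pi$ are independent under $\mu$,*
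$$H(\epsilon,\mu)\le(C_0r/\epsilon)^{D(\pi)}\quad\text{for all }\epsilon>0.$$

*Proof:* Suppose first that $\mu$ is a product of copulas. Let $G_a=\prod_{b\ne a}P_b=\Pi_\emptyset+\Pi_{\{a\}}$. On each product of cells of the other blocks, $G_af$ is a function of $x^a$ that belongs to $\mathcal F_{d_a}$. Apply Lemma 4 separately on each such product. This covers $G_a\mathcal F_d$ by balls of radius $1/k$, and the logarithm of their number is at most
$$200(384k)^{D_a}\prod_{b\ne a}32(8k)^{D_b}\le200\cdot32^{r-1}(384k)^D.$$
If $\|G_af-g_a\|\le1/k$ for each $a$, then $G_1g_1+\sum_{a\ge2}\Pi_{\{a\}}g_a$ is within $r/k$ of $\Lambda f$. By Lemma 6 and $r\le D$,
$$H(3r/k,\mu)\le200\,r\,32^{r-1}(384k)^D\le(200\cdot384\,k)^D.$$
For $\epsilon<1$, choose a power of two with $3r/\epsilon\le k<6r/\epsilon$.

For general $\mu$, use the distributional transform (Rüschendorf 2009), with an independent randomization for each coordinate. It represents each coordinate of $X$ as $\phi_i(U_i)$, where $\phi_i$ is its quantile function and $U_i$ is uniform. The blocks of $U$ are independent, so the law $\nu$ of $U$ is a product of copulas.

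Truncate the $\phi_i$ at a high level and extend them to non-decreasing functions on $\mathbb R$. This gives a map $\tilde\phi$ with $\Pr(\tilde\phi(U)\ne X)\le\epsilon^2$. For every $f\in\mathcal F_d$, we have $f\circ\tilde\phi\in\mathcal F_d$ and $\|f(X)-f(\tilde\phi(U))\|_2\le\epsilon$. Taking conditional expectations of the centers given $X$ shows that $H(2\epsilon,\mu)\le H(\epsilon,\nu)$. ∎

### 3.c. Estimators

The covers in Theorem 1 depend on the unknown design. We build them instead from products of empirical marginals. We then average them with exponential weights, in the manner of Yang and Barron (1999). Letting the prior depend symmetrically on the covariates is the device of exchangeable or transductive priors (Catoni 2007; Qian, Rakhlin and Zhivotovskiy 2024).

Put $m=\lfloor n/(d^2+1)\rfloor$. If $m=0$, take $\hat f_n=0$. Otherwise, choose disjoint sets $I_1,\dots,I_d\subset\{m+1,\dots,n\}$, each of size $dm$.

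For each partition $\pi$, let $S_a$ be the multiset of the values $X_i^a$ with $i\le m$ or $i\in I_a$. Let $\nu_\pi$ be the product of the uniform laws on $S_1,\dots,S_r$. Its support contains $X_1,\dots,X_m$. Put $\eta_\pi=m^{-1/(2+D(\pi))}$. By Theorem 1, there is a list $\mathcal G_\pi$ of restrictions of members of $\mathcal F_d$ to this support, with
$$\log|\mathcal G_\pi|\le m\eta_\pi^2,\qquad\sup_{f\in\mathcal F_d}\ \min_{g\in\mathcal G_\pi}\|f-g\|_{L^2(\nu_\pi)}\le2C_0r\eta_\pi.\tag{3.4}$$

We choose the list as a function of the multisets alone, and this can be done measurably. Once each multiset is sorted lexicographically, the possible arrays of values depend only on the pattern of inequalities in each coordinate. There are finitely many patterns, and we fix one list of arrays for each.

Let $\rho$ be the prior that picks $\pi$ uniformly and then picks $g\in\mathcal G_\pi$ uniformly. For $t\le m$, define probabilities $\rho_t$ and predictions $\hat y_t$ by
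$$\rho_t(g)\propto\rho(g)\exp\Big(-\frac14\sum_{s<t}(Y_s-g(X_s))^2\Big),\qquad\hat y_t=\sum_g\rho_t(g)\,g(X_t).$$
Let $\tilde f_t(x)$ be the value of $\hat y_t$ when $X_t$ is replaced by $x$ throughout the construction. The estimator is $\hat f_n=m^{-1}\sum_{t\le m}\tilde f_t$.

**Lemma 7.** *There is an absolute constant $C$ such that, under (3.1), for every $\pi$, every $K\ge1$ and every $\mu\in\mathcal M(\pi,K)$, the risk of $\hat f_n$ is at most $Cr\sqrt K\,n^{-1/(2+D(\pi))}$.*

*Proof:* Note that $2(d^2+1)\le2^{2+D}$. If $m=0$, this gives $n^{-1/(2+D)}\ge1/2$, and the claim is trivial. If $m\ge1$, it gives $\eta:=\eta_\pi\le2n^{-1/(2+D)}$. The risk never exceeds 2, so we may assume $\eta\le1/2$. There are at most $d^d$ partitions, and $d\log d\le2^D\le m\eta^2$. Hence $\log(1/\rho(g))\le2m\eta^2$ on $\mathcal G_\pi$.

Let $g^*$ be the first member of $\mathcal G_\pi$ that approximates $f$ as in (3.4). Put $\delta_t(g)=g(X_t)-f(X_t)$ and
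$$Z_t=\sum_g\rho(g)\exp\Big(-\frac14\sum_{s\le t}\big(\delta_s(g)^2-2\xi_s\delta_s(g)\big)\Big).$$
Condition on all the covariates and on $\xi_1,\dots,\xi_{t-1}$. By (3.1), $|\delta_t|\le2$ and convexity, the conditional expectation of $Z_t/Z_{t-1}$ is at most
$$\sum_g\rho_t(g)e^{-\delta_t(g)^2/8}\le1-\frac1{16}\sum_g\rho_t(g)\delta_t(g)^2\le1-\frac{(\hat y_t-f(X_t))^2}{16}.$$
Since $\log x\le x-1$, we get $E\log Z_m\le-\frac1{16}\sum_tE(\hat y_t-f(X_t))^2$.

For a lower bound, keep only the term $g^*$ in $Z_m$. Because $g^*$ depends only on the covariates, $E\log Z_m\ge-2m\eta^2-\frac14\sum_tE\delta_t(g^*)^2$.

The function $\tilde f_t$ is independent of $X_t$, and $\tilde f_t(X_t)=\hat y_t$. By convexity again,
$$E\|\hat f_n-f\|^2_{L^2(\mu)}\le\frac1m\sum_tE(\hat y_t-f(X_t))^2\le32\eta^2+\frac4m\sum_tE\delta_t(g^*)^2.\tag{3.5}$$

It remains to bound $E\delta_t(g^*)^2$. Change the law of the single point $X_t$ to $\mu_1\otimes\cdots\otimes\mu_r$, which costs a factor of at most $K$. Under the new law, the $r$ families $(X_i^a:i\in I_a\cup\{t\})$ are iid within each family. They are independent of one another and of the other $X_i$, $i\le m$.

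Condition on these other $X_i$ and on the multiset $S'_a$ of each family. This fixes $\nu_\pi$ and $g^*$. By exchangeability, the conditional law of $X_t$ is the product of the uniform laws on the $S'_a$. That product is at most
$$\Big(\frac{(d+1)m}{dm+1}\Big)^r\nu_\pi\le e\,\nu_\pi.$$
Thus $E\delta_t(g^*)^2\le eK(2C_0r\eta)^2$. Substitute this into (3.5). ∎

### 3.d. Results

The lower bound combines sets with short chains and Assouad's (1983) method. Write $Q_z=z+[-\frac18,\frac18]^d$.

**Lemma 8.** *Let $S\subset\mathbb Z^d$ be finite, with no chain of more than $L$ distinct points. Let $\mu$ be concentrated on $\bigcup_{z\in\mathbb Z^d}Q_z$, with $\mu(Q_z)=\gamma/|S|$ for each $z\in S$. If the errors are standard normal and $n\le L^2|S|$, then every estimator has risk at least $\sqrt\gamma/(8L)$ at some $f\in\mathcal F_d\cap C_c^\infty$.*

*Proof:* Put $h=1/(2L)$. For $\theta\in\{0,1\}^S$, consider the function
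$$h\sum_{z\in S}\theta_z1_{z+[-1/4,1/4]^d}.$$
A chain meets each of these cubes in at most one run of consecutive points. The centers of the cubes it meets form a chain, since rounding is monotonic. The function therefore has $MTV\le2hL=1$.

Convolve it with a smooth probability density supported in $Q_0$, and call the result $f_\theta$. Averaging translates cannot increase $MTV$, so $f_\theta\in\mathcal F_d\cap C_c^\infty$. It equals $h\theta_z$ on $Q_z$ for $z\in S$, and it vanishes on the other $Q_z$.

Suppose that $\theta$ and $\theta'$ differ only at $z$. The Kullback–Leibler divergence between the two laws of the data is $nh^2\mu(Q_z)/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Since $y^2+(y-h)^2\ge h^2/2$ for all $y$, the average of the two expected integrated squared errors on $Q_z$ is at least
$$\tfrac12\cdot\tfrac34\cdot\tfrac12h^2\mu(Q_z)\ge h^2\mu(Q_z)/16.$$
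Average over $\theta$ and sum over $z$. Some $\theta$ has squared risk at least $\gamma h^2/16$. ∎

Call the addition of an independent uniform vector on $Q_0$ *smoothing*. It gives a lattice design a density, and it preserves independence among groups of coordinates.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $d$, $n$, $\pi$ and $K\ge1$,*
$$\frac1{16r}\,n^{-1/(2+D(\pi))}\ \le\ R_n(\mathcal M(\pi,K))\ \le\ Cr\sqrt K\,n^{-1/(2+D(\pi))}.$$
*One estimator, depending on none of $\mu$, $\pi$ and $K$, attains the upper bound. The lower bound holds with normal errors, $C_c^\infty$ targets, and a known design, depending on $n$, that has a density and independent blocks.*

*Proof:* The upper bound is Lemma 7. For the lower bound, put $k=\lceil n^{1/(2+D)}\rceil$ and $S=\prod_aS(d_a,k)$, with the factors from Example 1. Then $|S|=k^D$. Along a chain in $S$, each block changes value at most $k-1$ times, so we may take $L=rk$. Thus $n\le L^2|S|$. Apply Lemma 8 to the smoothed uniform law on $S$, and use $k\le2n^{1/(2+D)}$. ∎

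For unrestricted designs, $r=K=1$. The minimax risk is then $n^{-1/(2+2^{d-1})}$ up to absolute constants, uniformly in both $n$ and $d$.

## 4. EXAMPLES

### 4.a. Gaussian Designs and Bounded Densities

Let $\nu$ be the law of $d$ independent Cauchy variables. Every non-degenerate Gaussian design, and every design with a bounded density and bounded support, satisfies $\mu\le K\nu$ for some $K$.

Run the estimator of §3.c with a single fixed cover of $\mathcal F_d$ in $L^2(\nu)$, supplied by Theorem 1. Since $\|\cdot\|^2_{L^2(\mu)}\le K\|\cdot\|^2_{L^2(\nu)}$, inequality (3.5) gives a risk of at most $Cd\sqrt K\,n^{-1/(2+d)}$. For these designs, an efficacy bound can replace the Lipschitz assumption with no loss in the rate.

### 4.b. One Design for All Sample Sizes

The least favorable design in Theorem 2 changes with $n$, but a single design is nearly as bad. In block $a$, take disjoint integer translates of the sets $S(d_a,2^j)$, $j\ge1$. Spread mass $1/(j(j+1))$ uniformly over the $j$th. Take the product over blocks and smooth it.

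For $n\ge2$, let $j$ be least with $2^j\ge n^{1/(2+D)}$. Lemma 8 applies to the product of the $j$th sets, with $L=r2^j$ and $\gamma=(j(j+1))^{-r}$. This one design $\mu\in\mathcal M(\pi,1)$ has a density and satisfies
$$R_n(\{\mu\})\ge c_d(\log n)^{-r}\,n^{-1/(2+D)}\quad\text{for all }n\ge2,$$
where $c_d>0$ depends only on $d$.

### 4.c. Partially Independent Regressors

One might hope to rule out the bad designs by examining a few regressors at a time. Let $\mathcal I_q$ be the class of designs under which every $q$ of the regressors are independent.

**Theorem 3.** *There are constants $c_d>0$ such that the following hold for all $n$.*

*(a) For $1\le q\le d$,*
$$R_n(\mathcal I_q)\ge c_d\,n^{-1/(2+D^{(q)})},\qquad D^{(q)}=\frac{q\,2^{d-1}}{\sum_{i=0}^{q-1}\binom{d-1}i}.$$

*(b) For $d\ge3$,*
$$R_n(\mathcal I_{d-1})\ge c_d\,n^{-1/(2+D')},\qquad D'=d+\frac{2^{d-1}-d}{d\,2^{d-1}+1}>d.$$

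Pairwise independence gives $D^{(2)}=2^d/d$. If $q\le(\frac12-\delta)d$ with $\delta>0$, Hoeffding's inequality gives $D^{(q)}\ge e^{2\delta^2(d-1)}$. So independence of any fixed fraction below one half of the regressors still allows an exponentially large effective dimension.

*Proof:* Below, $C_d\ge1$ depends only on $d$. Suppose that for every prime $p>d$ we have a set $S\subset\mathbb Z^d$ with $|S|=p^\alpha$ and chain bound $L=C_dp^\beta$, whose uniform law has the required independence. By Bertrand's postulate, we can choose $p\ge n^{1/(\alpha+2\beta)}$ within a factor of that value depending only on $d$. After smoothing, Lemma 8 gives the lower bound $c_dn^{-1/(2+\alpha/\beta)}$. It remains to construct the sets.

Let $\Gamma\subset\{0,\dots,p-1\}^d$ be the Reed–Solomon code consisting of the values at $1,\dots,d$ of the polynomials of degree less than $q$ modulo $p$, or any coset of this code. It has $p^q$ members. By interpolation, any $q$ coordinates of a uniform member are independent and uniform.

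Every chain in $\{0,\dots,p-1\}^d$ has at most $dp$ distinct points. We claim that if the sequence $\tau_1,\dots,\tau_d$ of signs changes at least $q$ times, then a $\le_\tau$-chain in $\Gamma$ has at most $2^{d^2}$ distinct points.

To prove the claim, let $\nabla^qc$ be the vector of $q$th differences of $c\in\Gamma$, computed over the integers. Its entries have fixed residues modulo $p$ and lie in $(-2^{q-1}p,2^{q-1}p)$. So $\nabla^qc$ takes at most $2^{d^2}$ values.

Suppose that $c\le_\tau c'$ and $\nabla^qc=\nabla^qc'$. Then $c'_i-c_i=g(i)$ for a real polynomial $g$ of degree less than $q$, and $\tau_ig(i)\ge0$ for all $i$. Choose $i_0<\dots<i_q$ on which $\tau$ alternates. The divided difference
$$\sum_{l=0}^q\frac{g(i_l)}{\prod_{l'\ne l}(i_l-i_{l'})}$$
is zero, and all its terms have the same weak sign. Hence $g$ has $q+1$ zeros, and $c=c'$. This proves the claim.

Put $M=2^{d-1}$. For (a), apply Lemma 1 with $k=p$ and $M$ levels, with the sign vectors enumerating $\Sigma_d$ and each $\Gamma_j$ equal to the code. For fixed $\sigma$, the products of $\sigma$ with these sign vectors also enumerate $\Sigma_d$. Exactly $W=\sum_{i<q}\binom{d-1}i$ of them have fewer than $q$ sign changes. (This is the orthant count in Wendel 1962.) Thus $|S|=p^{qM}$ and $L\le C_dp^W$. Under the uniform law on $S$, the digits are independent uniform codewords, so every $q$ coordinates are independent. Finally, $qM/W=D^{(q)}$.

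For (b), begin with $dM$ levels at which the sign vector is $(1,\dots,1)$ and the digit is unrestricted. Sum the coordinates of each of these digits modulo $p$, and arrange the $dM$ residues as vectors $t_1,\dots,t_M\in\mathbb Z_p^d$. Then add $M$ levels whose sign vectors enumerate $\Sigma_d$. At the $l$th added level, the digit is $t_l$ plus an arbitrary constant vector, modulo $p$.

Here $|S|=p^{d^2M+M}$. Lemma 1 and the claim with $q=1$ give $L\le C_dp^{dM+1}$. The ratio of these exponents is $D'$.

To check independence, take the uniform law on $S$ and delete any one coordinate. The residues are iid uniform and independent of the remaining entries of the first $dM$ digits, because each residue involves a separate deleted entry. All the remaining entries of all the digits are therefore iid uniform. So the remaining $d-1$ coordinates are independent. ∎

## 5. COMPLEMENTS

### 5.a. Comparison With Dense Classes

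Stinchcombe's dimension-independent theorem concerns rates at the individual members of a dense set of targets. Theorem 2 concerns rates that are uniform over a ball, so the two do not conflict. The targets in Lemma 8 belong to his dense class of functions with both finite Lipschitz norm and finite $MTV$ norm.

### 5.b. Comparison With General Entropy Bounds

For one block, there is a second route to the entropy exponent. De Bruijn's theorem bounds the fat-shattering dimension of $\mathcal F_d$, and Rudelson and Vershynin (2006) convert such bounds into uniform entropy bounds. That route does not see the design, so it gives $2^{d-1}$ even for independent regressors. The reduction to $\sum_a2^{d_a-1}$ comes from the local additivity in Lemma 6.

### 5.c. Extensions and Limitations

1. The normalizations affect only constants. Suppose that the targets range over $B\mathcal F_d$ and the errors have sub-Gaussian scale $s$. Rescaling the data multiplies the upper bound in Theorem 2 by $\max(B,s)$. Rescaling $h$ in Lemma 8 multiplies the lower bound by $\min(B,s)$.

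2. The lower bounds do not need large supports. A smooth increasing change of scale in each regressor moves the designs into the unit cube.

3. Theorem 2 leaves a factor of order $r^2\sqrt K$ between its two sides. The estimator establishes attainability, and no claim is made that it can be computed efficiently.

4. Theorem 3 gives only lower bounds. The exact exponent for $\mathcal I_q$ with $2\le q<d$ remains open. So does the question of whether the effective dimension is polynomial in $d$ once $q\ge d/2$.

## 6. CONCLUSIONS

For bounded targets and sub-Gaussian errors, a bound on monotonic total variation guarantees a polynomial rate under every design. When the regressors are independent, it forces the target to be nearly additive on small cells, and this recovers Stone's rate without continuity. When they are dependent, the design can concentrate on a large set that every monotonic path mostly avoids. In the worst case, a block of $d_a$ regressors then counts as $2^{d_a-1}$ independent ones. The exponent is unaffected by dependence within pairs, and each further regressor doubles the contribution of its block.

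## REFERENCES

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

Clarkson, J. A., and C. R. Adams (1933). On definitions of bounded variation for functions of two variables. *Trans. Amer. Math. Soc.* 35.

Deng, H., and C.-H. Zhang (2020). Isotonic regression in multi-dimensional spaces and graphs. *Ann. Statist.* 48.

Gao, F., and J. A. Wellner (2007). Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* 98.

Han, Q., T. Wang, S. Chatterjee and R. J. Samworth (2019). Isotonic regression in general dimensions. *Ann. Statist.* 47.

Kruskal, J. B. (1953). Monotonic subsequences. *Proc. Amer. Math. Soc.* 4.

Qian, J., A. Rakhlin and N. Zhivotovskiy (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

Rudelson, M., and R. Vershynin (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164.

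Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139.

Seidenberg, A. (1959). A simple proof of a theorem of Erdős and Szekeres. *J. London Math. Soc.* 34.

Stinchcombe, M. B. Causal efficacy and the curse of dimensionality. Working paper.

Stinchcombe, M. B., and D. M. Drukker (2013). Regression efficacy and the curse of dimensionality. In *Recent Advances and Future Directions in Causality, Prediction, and Specification Analysis*. Springer.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Suk, A., and J. Zeng (2021). A positive fraction Erdős–Szekeres theorem and its applications. arXiv:2112.01750.

Tidor, J., V. Y. Wang and B. Yang (2016). 1-color-avoiding paths, special tournaments, and incidence geometry. arXiv:1608.04153.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.

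Yang, Y., and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
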